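# Matching clairvoyant survival times in delayed supply networks: a sharp trade-off between stock and release rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a serial supply chain with stock-proportional release, pushing every reserve downstream is the best response to any demand shock. With alternative routes, the best response depends on how the shock will evolve. We determine the resources that compensate for not knowing this, in networks with one distributor, known delays, unlimited storage, and a common release rate. Let all supplies be multiplied by $\lambda\ge1$ and the release rate by $c\ge1$, and let every node have a minimum-delay route of at most $n$ arcs. If $c^{-1}+\dots+c^{-n}\le\lambda$, an explicit linear controller that never measures demand survives every demand at least as long as a clairvoyant operator of the original network. Otherwise, there is an instance on which every deterministic causal policy runs out of stock under a demand that the clairvoyant serves forever. Without extra supplies, the worst-case speed-up is therefore the golden ratio for $n=2$, and it increases to $2$ with $n$. We also show that constant split ratios at the nodes cannot give this guarantee on all networks, for any finite $\lambda$ and $c$.

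## I. Introduction

A supply system whose demand outgrows its production lives on its reserves. The time for which it can do so, known in risk management as time-to-survive [1], depends on where the reserves are and on how quickly they can reach the customer.

Giordano, Lo Iudice, Olm, and Coraggio [2] studied this time for a delayed serial chain in which a node holding $x$ units ships at rate at most $\beta x$. (Proportional release also underlies the planning model of [3].) They characterized the inventories that withstand a constant shock when all nodes ship at full rate, and left other topologies for future work. Their emergency policy needs no forecast of the shock. In a network, this feature is in doubt: a route with little delay and many stops delivers its first units early, while a longer route with fewer stops may deliver the bulk sooner. Goods must be committed to a route before it is known which of the two will matter. We ask how much faster release, or how much more stock, makes up for the missing forecast.

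For constant arc capacities and a single sink, nothing is needed, because an earliest arrival flow maximizes deliveries at all times simultaneously [4], [5]. Where such flows do not exist, they have been approximated by relaxing the deadlines, for flow-dependent transit times [6], or the delivered amounts, for several sinks [7]. However, these models do not have stock-proportional release. Stochastic on-time routing [8] is closer to our dynamics, but its optimal policies depend on the deadline. We borrow the comparison between a faster uninformed system and a slower informed one from scheduling theory [9]. To our knowledge, it has not been made for the present model.

This paper makes two contributions, both for networks with one distributor, unlimited storage, and a common release rate. First, we bound the deliveries of every control by the travel time of a parcel that knows its waiting times in advance, as in a prophet inequality [10], [11]. We then construct a demand-independent controller that meets this bound at all times whenever the supply factor $\lambda\ge1$ and the speed-up $c\ge1$ satisfy $\sum_{k=1}^n c^{-k}\le\lambda$. Here $n$ bounds the number of arcs needed by minimum-delay routes, and the delays are left unchanged. Second, we prove that this condition is necessary for deterministic causal policies, in the worst case over networks and demand bounds, and that constant split ratios admit no network-independent guarantee of this kind. A three-node example illustrates the construction.

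## II. Modeling

We place the dynamics of [2] on a finite directed graph with nodes $1,\dots,N$ and arc set $\mathcal E$. Node $1$ is the production facility. Node $N\ge2$ is the distributor and has no outgoing arcs. Arc $e$ has delay $\tau_e>0$. A *route* $R$ is a directed path ending at $N$, with $|R|$ arcs and total delay $\tau(R)$. We assume that a route starts at every node.

For $t\ge0$, the inventories obey

$$
\begin{aligned}
\dot x_i(t)&=\mathbf 1_{i=1}u(t)+\eta_i(t)+\sum_{e\in\mathrm{In}(i)}f_e(t-\tau_e)-\sum_{e\in\mathrm{Out}(i)}f_e(t),\quad i<N,\\
\dot x_N(t)&=\eta_N(t)+\sum_{e\in\mathrm{In}(N)}f_e(t-\tau_e)-d(t),
\end{aligned}\tag{1}
$$

with $\mathbf x(0)=\mathbf x_0\ge0$ and $x_{0,N}>0$. We set $f_e=0$ at negative times. Shipments already in transit are represented by the known bounded arrival rates $\eta_i\ge0$. A measurable, locally bounded control $(u,\mathbf f)$ is *admissible* if

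$$
0\le u\le u_{\max},\qquad f_e\ge0,\qquad \sum_{e\in\mathrm{Out}(i)}f_e\le\beta x_i\quad(i<N).\tag{2}
$$

The demand $d$ is piecewise constant with values in $[d_{\min},d_{\max}]$, where $0\le d_{\min}<u_{\max}<d_{\max}$. We write $D(t)=\int_0^t d(s)\,ds$. The *exit time* $T_{\rm exit}$ is the first zero of $x_N$, or $\infty$ if there is none. For convenience, we continue (1) beyond this time by letting $x_N$ become negative.

The *clairvoyant survival time* $T^\star(d)$ is the supremum of $T_{\rm exit}$ over all admissible controls for the given $d$. A *causal policy* is a deterministic map from demands to admissible controls, such that demands agreeing on $[0,t)$ receive controls agreeing on $[0,t)$. It may depend on all the other data.

We call (1)–(2) the *nominal* network. For $\lambda,c\ge1$, the *$(\lambda,c)$-augmented* network is obtained by multiplying $\mathbf x_0$, $\boldsymbol\eta$, and $u_{\max}$ by $\lambda$, and $\beta$ by $c$. Its delays and demands are unchanged, and its inventories are denoted by $\hat x_i$. A causal policy for it is *universal* if its exit time is at least the nominal $T^\star(d)$ for every $d$.

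Let $\ell_{i,k}$ be the least delay of a route from $i$ with at most $k$ arcs, with $\ell_{i,k}=\infty$ if none exists and $\ell_{N,k}=0$. The *depth* of the network is the least $n$ such that every node has a minimum-delay route with at most $n$ arcs. Our goal is to show that every instance of depth at most $n$ admits a universal policy if and only if

$$
\sum_{k=1}^n c^{-k}\le\lambda.\tag{3}
$$

As in [2], we use the Erlang functions

$$
\phi_m(t)=\frac{(\beta t)^m}{m!}\mathrm e^{-\beta t},\qquad \psi_k(t)=1-\sum_{m=0}^{k-1}\phi_m(t)\qquad(t\ge0),
$$

extended by zero to $t<0$, and we put $\bar\psi_k=1-\psi_k$. Suppose a unit of stock follows a route $R$ and is released at rate $c\beta$ at every stop. Its delivery rate has Laplace transform $\mathrm e^{-s\tau(R)}(c\beta/(s+c\beta))^{|R|}$, so the amount delivered by time $t$ is

$$
\psi_{|R|}\big(c(t-\tau(R))\big).\tag{4}
$$

## III. Exit time characterization

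This section contains the two estimates behind the sufficiency of (3). In Section III-A, we bound what any nominal control can deliver. In Section III-B, we dominate that bound by a fixed mixture of faster routes.

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent exponential variables of rate $\beta$, and $S_k=\xi_1+\dots+\xi_k$, with $S_0=0$. Thus $S_k$ has distribution function $\psi_k$. These variables serve only in the analysis, as the system is deterministic.

### A. Upper bound on exit time

Define

$$
X_i=\min_{k\ge0}(\ell_{i,k}+S_k),\qquad V_i(t)=\mathbb P(X_i\le t).
$$

One can view $X_i$ as the travel time of a parcel that chooses its route after seeing all its future waiting times. With $b_i=\eta_i+\mathbf 1_{i=1}u_{\max}$, let

$$
B(t)=\sum_{i=1}^N\Big[x_{0,i}V_i(t)+\int_0^t b_i(s)V_i(t-s)\,ds\Big].\tag{5}
$$

**Proposition 1.** *Every admissible nominal control satisfies $x_N(t)\le B(t)-D(t)$ for all $t\ge0$.*

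*Proof.* For $i<N$, let $F_i$ be the distribution function of $Z_i=\min_{k\ge0}(\ell_{i,k+1}+S_k)$. Separating the first waiting time shows that $X_i$ has the law of $Z_i+\xi$. Hence $V_i$ is absolutely continuous, $V_i(0)=0$, and

$$
\dot V_i=\beta(F_i-V_i)\ge0\quad\text{almost everywhere.}
$$

For an arc $e=(i,j)$ we have $\ell_{i,k+1}\le\tau_e+\ell_{j,k}$. Therefore $Z_i\le\tau_e+X_j$, and $F_i(r)\ge V_j(r-\tau_e)$ for all $r$.

Fix $t$, and let $\iota_i$ and $o_i$ be the total inflow and outflow rates of node $i$. Since $o_i\le\beta x_i$, for $i<N$ we obtain

$$
\begin{aligned}
\frac{d}{ds}\big[x_i(s)V_i(t-s)\big]
&\le \iota_i(s)V_i(t-s)-o_i(s)F_i(t-s)\\
&\le \iota_i(s)V_i(t-s)-\sum_{e=(i,j)}f_e(s)V_j(t-s-\tau_e).
\end{aligned}
$$

Integrate over $[0,t]$, sum over $i<N$, and add the identity

$$
x_N(t)+D(t)-x_{0,N}=\int_0^t\iota_N(s)V_N(t-s)\,ds.
$$

The two terms belonging to an arc $e=(i,j)$ cancel, because $f_e$ and $V_j$ vanish at negative arguments:

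$$
\int_0^t f_e(s-\tau_e)V_j(t-s)\,ds=\int_0^t f_e(s)V_j(t-s-\tau_e)\,ds.
$$

The remaining terms, together with $u\le u_{\max}$, give the claim. ∎

For the serial chain of [2], $V_i(t)=\psi_{N-i}(t-(N-i)\tau)$. By (4), full production and full release attain the bound at every time, so that emergency policy is optimal for every demand. In a general network, $V_i$ combines the advantages of several routes.

### B. Domination by a fixed mixture of routes

We now fix a node other than $N$ and drop its index. Let $\infty\ge\ell_1\ge\dots\ge\ell_n$, with $\ell_n$ finite. Let $F$ and $V$ be the distribution functions of

$$
Z=\min_{1\le k\le n}(\ell_k+S_{k-1})\quad\text{and}\quad Z+\xi,
$$

respectively. If the depth is at most $n$, these are the functions $F_i$ and $V_i$ above.

Set $q_n=1$ and, for $k=n-1,\dots,1$,

$$
q_k=\bar\psi_{n-k}(\ell_k-\ell_n)-\sum_{m=k+1}^{n-1}q_m\phi_{m-k}(\ell_k-\ell_m).\tag{6}
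$$

The *route weights* are

$$
p_k=\frac{q_k\,c^{-k}\,\mathrm e^{-(c-1)\beta\ell_k}}{\sum_{m=1}^n q_m\,c^{-m}\,\mathrm e^{-(c-1)\beta\ell_m}}.\tag{7}
$$

When $\ell_k=\infty$, we set $q_k=p_k=0$ and omit the corresponding terms.

Two facts about $Z$ are needed. The first is a variant of the Abel–Gontcharoff expansions for Poisson boundary crossings [12]. The second is an instance of the closure of the hazard rate order under addition of an exponential variable [13]. We prove both directly.

**Lemma 1.** *The numbers $q_k$ lie in $[0,1]$, and*

$$
\sum_{k=1}^n q_k\phi_{k-1}(t-\ell_k)=F(t)-\psi_n(t-\ell_n).\tag{8}
$$

*Proof.* Let $Z^{(k)}=\min_{k\le m\le n}(\ell_m+S_{m-k})$. Then $Z^{(n)}=\ell_n$, $Z^{(1)}=Z$, and $Z^{(k)}$ has the law of $\min\{\ell_k,Z^{(k+1)}+\xi\}$. We show by descending induction that

$$
\mathbb P(Z^{(k)}\le t)=\psi_{n-k}(t-\ell_n)+\sum_{m=k}^{n-1}q_m\phi_{m-k}(t-\ell_m).\tag{9}
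$$

This is clear for $k=n$. Convolution with the density $\beta\phi_0$ raises the index of each $\phi$ and $\psi$ by one. Hence the distribution function of $Z^{(k+1)}+\xi$ is the right-hand side of (9) without the term $m=k$. This completes the step if $\ell_k=\infty$.

Otherwise, (6) gives $q_k=\mathbb P(Z^{(k+1)}+\xi>\ell_k)\in[0,1]$. Since $Z^{(k+1)}\le\ell_k$, taking the minimum with $\ell_k$ increases the distribution function by

$$
\mathbf 1_{t\ge\ell_k}\,\mathbb P(Z^{(k+1)}+\xi>t)=q_k\phi_0(t-\ell_k).
$$

This proves (9). Taking $k=1$ and using $\psi_{n-1}=\phi_{n-1}+\psi_n$ yields (8). ∎

**Lemma 2.** *Let $n\ge2$, $\beta=1$, and $\ell_n=0$. Then $Z$ has the law of $\min\{Y,S_{n-1}\}$ for some $[0,\infty]$-valued variable $Y$ independent of $S_{n-1}$.*

*Proof.* For $t\ge0$ and $k<n$, put $\rho_k(t)=\mathbb P(Z^{(k)}>t)/\bar\psi_{n-k}(t)$. We claim that $\rho_k$ is nonincreasing with values in $[0,1]$. This holds for $\rho_{n-1}(t)=\mathbf 1_{t<\ell_{n-1}}$.

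For any $U\ge0$ independent of $\xi$,

$$
\mathrm e^{t}\,\mathbb P(U+\xi>t)=1+\int_0^t\mathrm e^{s}\,\mathbb P(U>s)\,ds.
$$

With $h(s)=\mathrm e^s\bar\psi_{n-k-1}(s)$, it follows that for $k<n-1$,

$$
\rho_k(t)=\mathbf 1_{t<\ell_k}\,\frac{1+\int_0^t\rho_{k+1}h}{1+\int_0^t h}.
$$

If the claim holds for $\rho_{k+1}$, the fraction lies between $\rho_{k+1}(t)$ and $1$. Its derivative has, almost everywhere, the sign of $\rho_{k+1}(t)$ minus the fraction, so it is nonincreasing. The claim follows by induction.

Since $\rho_1$ is also right-continuous, we may take $Y$ with $\mathbb P(Y>t)=\rho_1(t)$. ∎

**Theorem 1.** *If $\lambda,c\ge1$ satisfy (3), then for every $t$,*

$$
\lambda\sum_{k=1}^n p_k\,\psi_k\big(c(t-\ell_k)\big)\ \ge\ V(t)=\mathbb P\Big(\min_{1\le k\le n}(\ell_k+S_k)\le t\Big).\tag{10}
$$

*Proof.* The case $n=1$ is immediate. Let $n\ge2$. By shifting and rescaling time, assume $\ell_n=0$ and $\beta=1$. Both sides vanish for $t<0$, so fix $t\ge0$, and put $\gamma=c-1$.

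We twice use Chebyshev's association inequality: two bounded nonincreasing functions of the same random variable have nonnegative covariance.

*Step 1: the mixture is an exponential tilt.* The derivative of $s\mapsto\psi_k(c(s-\ell_k))$ is $c^k\mathrm e^{-\gamma(s-\ell_k)}\phi_{k-1}(s-\ell_k)$. By (7) and (8), the sum in (10) is therefore a distribution function whose density is proportional to $\mathrm e^{-\gamma s}(F(s)-\psi_n(s))$. It equals $A(t)/A(\infty)$, where

$$
A(t)=\int_0^t\mathrm e^{-\gamma s}\big(F(s)-\psi_n(s)\big)\,ds.
$$

We must prove that $\lambda A(t)\ge A(\infty)V(t)$.

*Step 2: reduction to one parameter.* For $y\in[0,\infty]$, define $F^y,V^y,A^y$ by replacing $Z$ with $\min\{y,S_{n-1}\}$. Lemma 2 gives $A=\mathbb E A^Y$ and $V=\mathbb E V^Y$. Both $A^y(\infty)\in[0,n]$ and $V^y(t)$ are nonincreasing in $y$. Thus it suffices to show that

$$
\lambda A^y(t)\ge A^y(\infty)V^y(t)\quad\text{for every }y,\tag{11}
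$$

since then $\lambda A(t)\ge\mathbb E[A^Y(\infty)V^Y(t)]\ge A(\infty)V(t)$. Note that

$$
F^y(s)-\psi_n(s)=\begin{cases}\phi_{n-1}(s),&0\le s<y,\\ \bar\psi_n(s),&s\ge y.\end{cases}\tag{12}
$$

For $y=\infty$, we have $A^y(t)=\mathbb E[\mathrm e^{-\gamma S_n}\mathbf 1_{S_n\le t}]$ and $V^y=\psi_n$, so (11) follows from association. Assume from now on that $y<\infty$.

*Step 3: the contribution after time $y$.* Define

$$
J(r)=\int_0^{r}\mathrm e^{-\gamma s}\,\frac{\bar\psi_n(y+s)}{\bar\psi_n(y)}\,ds\quad(r\ge0),
$$

with $J(r)=0$ for $r<0$. Put $\kappa=J(\infty)$ and $\mu=\min\{1,\kappa\}$.

The ratio $\bar\psi_n(s)/\phi_{n-1}(s)=\sum_{m<n}(n-1)!\,s^{m-n+1}/m!$ is nonincreasing, so $\bar\psi_n$ is log-concave. As $\bar\psi_n(0)=1$, this gives $\bar\psi_n(y+s)\le\bar\psi_n(y)\bar\psi_n(s)$. Consequently,

$$
\kappa\le\int_0^\infty\mathrm e^{-\gamma s}\bar\psi_n(s)\,ds=\sum_{k=1}^n c^{-k}\le\lambda,
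\qquad\text{and hence}\qquad\kappa\le\lambda\mu.\tag{13}
$$

Next, $J(r)-\mu\psi_1(r)$ has derivative $\mathrm e^{-r}(g(r)-\mu)$, where

$$
g(r)=\mathrm e^{(1-\gamma)r}\,\bar\psi_n(y+r)/\bar\psi_n(y).
$$

The function $g$ is log-concave and $g(0)=1\ge\mu$, so $\{r\ge0:g(r)\ge\mu\}$ is an interval containing $0$. Thus $J-\mu\psi_1$ is nondecreasing on this interval and nonincreasing after it. It starts at $0$ and tends to $\kappa-\mu\ge0$. Therefore

$$
J\ge\mu\psi_1.\tag{14}
$$

*Step 4: conclusion.* The variable $W=\min\{y,S_n\}$ has density $\phi_{n-1}$ on $[0,y)$ and an atom of mass $\bar\psi_n(y)$ at $y$. On $[0,y]$, define

$$
\omega(w)=\begin{cases}\mathrm e^{-\gamma w},&w<y,\\ \mu\,\mathrm e^{-\gamma y},&w=y,\end{cases}
\qquad
\chi(w)=\begin{cases}\mathbf 1_{w\le t},&w<y,\\ \psi_1(t-y),&w=y.\end{cases}
$$

Both functions are nonincreasing. Moreover, $\mathbb E\chi(W)=V^y(t)$, since both sides equal $\psi_n(t)$ for $t<y$ and $1-\bar\psi_n(y)\mathrm e^{-(t-y)}$ for $t\ge y$. By (12), (14), and association,

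$$
\begin{aligned}
A^y(t)&=\int_0^{\min\{t,y\}}\mathrm e^{-\gamma s}\phi_{n-1}(s)\,ds+\mathrm e^{-\gamma y}\bar\psi_n(y)J(t-y)\\
&\ge\mathbb E[\omega(W)\chi(W)]\ \ge\ \mathbb E[\omega(W)]\,V^y(t).
\end{aligned}
$$

The first line, evaluated at $t=\infty$, and (13) give $A^y(\infty)\le\lambda\,\mathbb E[\omega(W)]$. This proves (11). ∎

For $\lambda=1$ and $c=2$, condition (3) holds for every $n$. Theorem 1 then says that an index $K$ drawn from (7), independently of the waiting times, makes $\ell_K+S_K/2$ stochastically no larger than $\min_k(\ell_k+S_k)$. Halving the waits is thus worth at least as much as knowing them in advance, at all deadlines simultaneously.

## IV. Control design

We now return to the network. Section IV-A turns the weights (7) into a universal controller. Section IV-B shows that condition (3) cannot be weakened, and Section IV-C shows that the controller cannot be replaced by constant split ratios.

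### A. Control strategy

Let the depth be at most $n$. For each $i<N$, compute weights $p_{i,k}$ from $\ell_{i,1},\dots,\ell_{i,n}$ by (6)–(7). Whenever $\ell_{i,k}$ is finite, choose a route $R_{i,k}$ from $i$ with this delay and at most $k$ arcs. The routes are found by $n$ Bellman–Ford iterations, and the weights require $O(n^2)$ evaluations of the $\phi_m$ per node.

The controller produces at the full rate $\lambda u_{\max}$. It divides the initial stock and the external arrivals of node $i$ into lots, in the proportions $p_{i,k}$. Lot $(i,k)$ then follows $R_{i,k}$ to its end. If $e_1,e_2,\dots$ are the arcs of this route, and $z_{i,k,m}$ is the part of the lot waiting at the tail of $e_m$, then

$$
\begin{aligned}
\dot z_{i,k,1}(t)&=\lambda p_{i,k}b_i(t)-c\beta z_{i,k,1}(t), & z_{i,k,1}(0)&=\lambda p_{i,k}x_{0,i},\\
\dot z_{i,k,m}(t)&=c\beta z_{i,k,m-1}(t-\tau_{e_{m-1}})-c\beta z_{i,k,m}(t), & z_{i,k,m}(0)&=0\quad(m\ge2),
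\end{aligned}\tag{15}
$$

with $z=0$ at negative times. The flows are

$$
f_e(t)=c\beta\sum_{(i,k,m):\ e\text{ is arc }m\text{ of }R_{i,k}}z_{i,k,m}(t).\tag{16}
$$

**Theorem 2.** *Let the network have depth at most $n$, and let $\lambda,c\ge1$ satisfy (3). Then (15)–(16) is admissible in the $(\lambda,c)$-augmented network. For every demand and every admissible nominal control,*

$$
\hat x_N(t)\ \ge\ B(t)-D(t)\ \ge\ x_N(t)\qquad\text{for all }t\ge0.\tag{17}
$$

*In particular, the controller is universal.*

*Proof.* All the variables $z$ are nonnegative. Summing (15) over the lots waiting at a node $j<N$ gives the augmented equation (1) and its initial condition. Hence their sum is $\hat x_j$, and the total outflow is $c\beta\hat x_j$. This proves admissibility.

For $i<N$, let

$$
G_i(t)=\sum_k p_{i,k}\,\psi_{|R_{i,k}|}\big(c(t-\ell_{i,k})\big),
$$

and let $G_N=V_N$. By (4) and linearity,

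$$
\hat x_N(t)+D(t)=\lambda\sum_{i=1}^N\Big[x_{0,i}G_i(t)+\int_0^t b_i(s)G_i(t-s)\,ds\Big].
$$

Since $|R_{i,k}|\le k$, we have $\psi_{|R_{i,k}|}\ge\psi_k$, so Theorem 1 gives $\lambda G_i\ge V_i$. Comparison with (5) proves the first inequality in (17). The second is Proposition 1. Thus $\hat x_N$ stays positive for as long as any nominal $x_N$ does. ∎

Theorem 2 also carries the inventory selection problem of [2] over to networks. Given a family of demands, each with a required horizon, impose $B(t)>D(t)$ on each closed horizon. These constraints are affine in $\mathbf x_0$. They are necessary for nominal survival, even with a separate control for each demand. They are also sufficient for survival under the single controller (15)–(16) with $\lambda=1$ and $c=2$. The infimum of a holding cost under these constraints is therefore no larger than that available to a nominal operator who is told the demand at onset.

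### B. Necessity of the augmentation

For the remainder of Section IV, take $\beta=1$, $\boldsymbol\eta=0$, $d_{\min}=0$, and $u_{\max}\le1$. Let $x_{0,1}=1$ and $x_{0,i}=0$ for $1<i<N$.

Let $a(t)$ be the amount that a control of the augmented network has delivered to node $N$ by time $t$. Given $\Theta>0$ and $\delta\in(0,1)$, we say that the control *lags* if

$$
a(t_*)<\psi_{|R|}\big(t_*-\tau(R)\big)-\delta\tag{18}
$$

for some $t_*\in[0,\Theta]$ and some route $R$ from node $1$. The next lemma converts a lag into a stockout.

**Lemma 3.** *Given the graph, its delays, and $\lambda,c,\Theta,\delta$, one can choose $x_{0,N}>0$, $u_{\max}\in(0,1]$, and $d_{\max}$ with the following property. If a causal policy answers the constant demand $2u_{\max}$ with a lagging control, then some demand $d$ gives it $T_{\rm exit}<\Theta$, although $T^\star(d)=\infty$.*

*Proof.* Up to time $\Theta$, each upstream inventory is at most $\lambda(1+\Theta)$. Hence the delivery rate of every augmented control is at most $L=|\mathcal E|\,c\lambda(1+\Theta)\ge1$. Set

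$$
\sigma=\frac{\delta}{4L},\qquad x_{0,N}=\frac{\delta}{4\lambda},\qquad u_{\max}=\min\Big\{1,\frac{x_{0,N}}{4\Theta}\Big\},\qquad d_{\max}=2u_{\max}+\frac1\sigma.
$$

Take $t_*$ and $R$ from (18), and put $M=\psi_{|R|}(t_*-\tau(R))-\delta/4\in(0,1)$. The function $\psi_{|R|}$ is $1$-Lipschitz, so $t_*>\delta>\sigma$. Define

$$
d(t)=\begin{cases}2u_{\max},&t<t_*-\sigma,\\ 2u_{\max}+M/\sigma,&t_*-\sigma\le t<t_*,\\ 0,&t\ge t_*.\end{cases}
$$

By (4), the nominal control that sends all stock along $R$ delivers at least $M$ by time $t_*-\sigma$. It therefore keeps $x_N\ge x_{0,N}/2$ forever.

The causal policy acts until $t_*-\sigma$ as it does under the constant demand. By time $t_*$, it has delivered at most $a(t_*-\sigma)+L\sigma<M-\delta/2$. Hence $\hat x_N(t_*)<\delta/4-\delta/2<0$. ∎

**Theorem 3.** *Let $\lambda,c\ge1$ violate (3). Then there are a network of depth $n$, initial data, and production and demand bounds such that every causal policy of the augmented network has a finite exit time for some demand with $T^\star(d)=\infty$.*

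*Proof.* Join node $1$ to node $N$ by internally disjoint routes $R_1,\dots,R_n$, where $R_k$ has $k$ arcs and delay $(n+1-k)\varepsilon$. This network has depth $n$. Put $\Theta=(n+1)\varepsilon\le1$ and $\delta=\varepsilon^{n+1}$. By Lemma 3, it suffices to show that for small $\varepsilon$ every admissible augmented control lags, whatever $u_{\max}\le1$ is.

Consider a control that does not lag, and let $Q_k(s)$ be the amount it has dispatched into $R_k$ by time $s$. The release constraint at node $1$ gives

$$
\sum_{k=1}^n Q_k(s)\le c\lambda(1+\Theta)s,\qquad 0\le s\le\Theta.\tag{19}
$$

Let $I$ denote integration from $0$. The inventory of an intermediate node is at most its cumulative receipts, so its cumulative release is at most $cI$ applied to those receipts. Therefore $R_k$ delivers at most $c^{k-1}(I^{k-1}Q_k)(t-\tau(R_k))$ by time $t$.

Take $t=\tau(R_k)+r$ with $0\le r\le\varepsilon$. The routes $R_m$ with $m<k$ have delivered nothing. By (19), those with $m>k$ have delivered $O(\varepsilon^{k+1})$. Since $\psi_k(r)=r^k/k!+O(\varepsilon^{k+1})$, the absence of a lag implies

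$$
c^{k-1}(I^{k-1}Q_k)(r)\ge\frac{r^k}{k!}-C\varepsilon^{k+1},\qquad0\le r\le\varepsilon,
$$

where $C$ depends only on $n,\lambda,c$. Integrating $n-k$ times gives

$$
c^{k-1}(I^{n-1}Q_k)(\varepsilon)\ge\frac{\varepsilon^n}{n!}-C\varepsilon^{n+1}.
$$

Multiply by $c^{-k}$, sum over $k$, and use (19) to obtain

$$
\lambda(1+\Theta)\ \ge\ \sum_{k=1}^n c^{-k}-n\,n!\,C\varepsilon.
$$

As (3) fails, this is impossible for small $\varepsilon$. ∎

Theorems 2 and 3 identify (3) as the exact worst-case condition. With no speed-up, the required supply factor is $n$. With no extra supplies, the required speed-up is the positive root $c_n$ of

$$
c^n=c^{n-1}+\dots+c+1.
$$

These are the generalized Fibonacci ratios $c_1=1$, $c_2=(1+\sqrt5)/2$, $c_3\approx1.839$, $c_4\approx1.928$, which increase to $2$. A pair $(\lambda,c)$ works for all depths exactly when $\lambda(c-1)\ge1$. The instances of Theorem 3 use short delays and a brief, intense surge during the shock, so a particular network may need less.

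### C. Limitations of constant split ratios

The most direct network version of the push law in [2] is

$$
f_e=c\beta\,\pi_e\,\hat x_i\quad(e\in\mathrm{Out}(i)),\qquad \pi_e\ge0,\qquad\sum_{e\in\mathrm{Out}(i)}\pi_e\le1,\tag{20}
$$

with any causal production rule. The constants $\pi_e$ may depend on all the data except the realized demand.

**Proposition 2.** *For every $\lambda,c\ge1$, there is an instance on which every policy of the form (20) has a finite exit time for some demand with $T^\star(d)=\infty$.*

*Proof.* Choose an integer $\nu$ with $H=\sum_{s=1}^{\nu}1/s>c$. Then choose a multiple $m$ of $\nu!$ so large that $\lambda^\nu(c/H)^{mH}\le2^{-\nu}$. Label the nodes $0,\dots,m$, with production at $0$ and the distributor at $m$. For $1\le s\le\nu$, include all arcs $(i,i+s)$, each with delay $\varepsilon s^2$.

Let $R_s$ be the route from $0$ made of $k_s=m/s$ steps of size $s$, and write $\pi(R)=\prod_{e\in R}\pi_e$. Let $\Delta_i\ge1$ be the number of these routes that leave node $i<m$. They leave it by distinct arcs, and $\sum_i\Delta_i=\sum_sk_s=mH$. The arithmetic–geometric mean inequality and the convexity of $x\log x$ give

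$$
\prod_{s=1}^{\nu}\pi(R_s)\le\prod_{i=0}^{m-1}\Delta_i^{-\Delta_i}\le H^{-mH}.
$$

By the choice of $m$, some $s$ therefore satisfies $\lambda c^{k_s}\pi(R_s)\le1/2$.

Put $\Theta=\varepsilon(m\nu+1)$ and $t_*=\varepsilon(ms+1)$. By the Cauchy–Schwarz inequality, a route from $0$ with at most $k_s$ arcs has delay at least $\varepsilon ms$, with equality only for $R_s$. Delays are integer multiples of $\varepsilon$, so every other such route has delay at least $t_*$. Bounding inventories by cumulative receipts, as in Theorem 3, and summing over the routes from $0$ yields

$$
a(t_*)\le\lambda(1+\Theta)\sum_R c^{|R|}\pi(R)\frac{(t_*-\tau(R))_+^{|R|}}{|R|!}
\le\frac{\varepsilon^{k_s}}{2\,k_s!}+O(\varepsilon^{k_s+1}),
$$

uniformly in the split ratios and the production rule. On the other hand,

$$
\psi_{k_s}\big(t_*-\tau(R_s)\big)=\frac{\varepsilon^{k_s}}{k_s!}+O(\varepsilon^{k_s+1}).
$$

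For small $\varepsilon$, every control of the form (20) thus lags with $\delta=\varepsilon^m/(4\,m!)$. Lemma 3 completes the proof. ∎

Under (20), goods are divided again wherever two useful routes meet, so the share that completes a given route can become very small. The controller (15)–(16) avoids this loss by dividing them only once.

## V. Numerical example

Take $N=3$ and $\beta=1$. The production facility reaches the distributor directly with delay $\ell_1=1.2$, or through a warehouse with total delay $\ell_2=1$. For a unit of stock at the facility,

$$
V(t)=1-\mathrm e^{-(t-1)}\big(1+\min\{t-1,\,0.2\}\big),\qquad t\ge1.
$$

A nominal operator who knows the deadline $t$ attains this value by shipping directly until time $(t-1.2)_+$ and through the warehouse afterwards.

Let $\lambda=1$ and $c=(1+\sqrt5)/2$. Equations (6)–(7) give $p_1/p_2=c\,\mathrm e^{-0.2c}$, so $p_1\approx0.539$ and $p_2\approx0.461$. The table lists the delivered fractions of the stock, evaluated from the closed forms.

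| Deadline $t$ | 1.2 | 1.3 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Clairvoyant, rate $1$ | 0.0175 | 0.1110 | 0.2722 | 0.5585 | 0.8376 |
| Direct route only, rate $c$ | 0 | 0.1494 | 0.3846 | 0.7259 | 0.9457 |
| Warehouse route only, rate $c$ | 0.0423 | 0.0858 | 0.1945 | 0.4809 | 0.8334 |
| Controller (15)–(16), rate $c$ | 0.0195 | 0.1201 | 0.2970 | 0.6130 | 0.8940 |

Even at the higher rate, each route alone falls behind the clairvoyant at some deadline. The mixture does not, as Theorem 1 guarantees.

## VI. Conclusions

We determined the worst-case price of not knowing future demand in delayed supply networks with one distributor, unlimited storage, and a common release rate. A causal policy can match the clairvoyant survival time on all instances of depth at most $n$ exactly when $\sum_{k=1}^nc^{-k}\le\lambda$. The matching controller is linear and ignores demand, and doubling the release rate suffices on every such network.

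If nodes have different rates $\beta_i$, Theorem 2 still applies when every node is operated at rate $2\max_i\beta_i$. We have not determined the best proportional speed-up in that case, nor treated finite storage or several distributors.
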